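# P-values that are posterior probabilities of a point null hypothesis

Claude

*Autonomous unpublished manuscript*

Since the work of Jeffreys and Lindley, the P-value and the posterior probability of a point null hypothesis have been regarded as conflicting quantities. The study [13] supports this view by proving the P-value inadmissible in two $\chi^2$ problems. It also records an exception: in a degenerate shift problem with two degrees of freedom, the two quantities coincide. This raises the question whether the degeneracy is responsible and, if not, where else the coincidence occurs. It will be shown to occur in smooth models, even for a two-sided alternative. If a $d$-dimensional normal mean is tested by sampling continuously until the cumulative sum leaves a ball, then the P-value is a formal posterior probability if and only if $d=3$. The prior is given by the overpartition numbers. The ordinary $\chi^2$ P-value has the same property against generalized inverse Gaussian alternatives if and only if there are at most eleven degrees of freedom.

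## 1 Introduction

Let $X$ have distribution $P_\theta$, and let $H_0:\theta=\theta_0$ be tested against $\theta\in\Theta_A$. A procedure is a measurable function $\alpha$ of $X$ with values in $[0,1]$. As in Schaafsma et al. [14] and Hwang et al. [10], it is treated as an estimator of the indicator of $H_0$, with risk
$$R(\theta_0,\alpha)=\mathbb E_{\theta_0}(1-\alpha)^2,\qquad R(\theta,\alpha)=\mathbb E_\theta\,\alpha^2\quad(\theta\in\Theta_A).$$
Admissibility always refers to this risk and to the class of all procedures. The P-values $\alpha_p$ below are strongly unbiased in the sense of [13]: they are uniformly distributed under $H_0$ and stochastically smaller under the alternative.

The following problems are treated in [13]:

- **Problem 1**: $\mathcal LX=\theta\chi^2_v$, with $H_0:\theta=1$ against $\theta>1$,
- **Problem 2**: $\mathcal LX=\chi^2_{v,\theta}$ (noncentral), with $H_0:\theta=0$ against $\theta>0$,
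- **Problem 3**: $\mathcal LX=\theta+\chi^2_v$, with $H_0:\theta=0$ against $\theta>0$.

They share the P-value $P(\chi^2_v\ge x)$. It is inadmissible in the first two problems. In the third, where the support moves with $\theta$, it is an admissible posterior probability if $v=2$.

That example is the closest precedent for the present results. Other reconciliations are of a different kind. Casella–Berger [6] and the admissibility results of [10] concern composite hypotheses such as $\theta\le0$. Shi–Yin [16] replace the point hypothesis by two one-sided hypotheses. Robert [12] keeps the point mass and obtains posterior probabilities that resemble the P-value without being equal to it. On the negative side there are the bounds of Berger–Sellke [2], and the inadmissibility of two-sided P-values in continuous one-parameter exponential families [10].

Section 2 gives a criterion for the coincidence. Section 3 determines the exponential families in which it holds for every null value. The two results announced above are Theorems 2 and 3, in Sections 4 and 5. The proofs use tabulated Bessel zeros and a few displayed values of special functions.

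## 2 Posterior probabilities

In all problems considered, $P_\theta$ has a density $L_\theta$ with respect to $P_{\theta_0}$. As in [13], formal priors $\delta_{\theta_0}+\nu$ are allowed, where $\nu$ is a $\sigma$-finite measure on $\Theta_A$. Thus the P-value *is a posterior probability* if, for some $\nu$,
$$\frac{1-\alpha_p}{\alpha_p}=\int L_\theta\,\nu(d\theta)\qquad\text{a.e.}\tag{1}$$
Taking expectations under $H_0$ shows that $\nu$ must be infinite. The impropriety of the priors below is therefore unavoidable. It does not affect admissibility.

**Lemma 1** *If (1) holds, then $\alpha_p$ is admissible.*

**Proof.** For every procedure $\beta$, Fubini's theorem gives
$$R(\theta_0,\beta)+\int R(\theta,\beta)\,\nu(d\theta)=\mathbb E_{\theta_0}\Big(1-2\beta+\frac{\beta^2}{\alpha_p}\Big)=\frac12+\mathbb E_{\theta_0}\frac{(\beta-\alpha_p)^2}{\alpha_p}.$$
If the risk of $\beta$ nowhere exceeds that of $\alpha_p$, then $\beta=\alpha_p$ a.e. ∎

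The converse needs a form of the continuity theorem for Laplace transforms $\hat\mu(y)=\int e^{-\theta y}\mu(d\theta)$.

**Lemma 2** *Let $\mu_n$ be measures on a closed set $S\subset\mathbb R$. If $\hat\mu_n\to g$ a.e. on an open interval on which $g$ is finite and continuous, then $g=\hat\mu$ there for a measure $\mu$ on $S$.*

**Proof.** The $\mu_n$ are eventually bounded on compact sets, so a subsequence has a vague limit $\mu$. Take points of convergence $y'<y<y''$. The measures $(e^{-\theta y'}+e^{-\theta y''})\mu_n(d\theta)$ have eventually bounded mass, and $e^{-\theta y}/(e^{-\theta y'}+e^{-\theta y''})$ vanishes as $|\theta|\to\infty$. Hence $g(y)=\hat\mu(y)$. Continuity extends this to the whole interval. ∎

Let $f$ be a probability density that is positive and continuous on an open interval $\mathcal Y$ and zero elsewhere. Suppose that $Y$ has density
$$p_\theta(y)=e^{-\theta y}f(y)/\hat f(\theta),\qquad \hat f(\theta)=\int e^{-\theta y}f(y)\,dy,\tag{2}$$
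and put $\Theta=\{\theta\ge0:\hat f(\theta)<\infty\}$. For $H_0:\theta=0$ against $\Theta\setminus\{0\}$, the P-value is $F(y)$, where $F$ is the distribution function of $f$.

Three standard facts will be used, see [15]. The completely monotone (CM) functions on $(0,\infty)$ are the Laplace transforms of measures on $[0,\infty)$, and they are closed under products. A positive function $g$ is CM if $-g'/g$ is CM. Finally, $1/g$ is CM if $g>0$ and $g'$ is CM.

**Lemma 3** *(i) If $F$ is admissible, then $1/F-1=\hat\mu$ on $\mathcal Y$ for a measure $\mu$ on the closure of $\Theta$.*

*(ii) If $\mathcal Y=(0,\infty)$, the following are equivalent: $F$ is admissible; $F$ is a posterior probability; $1/F$ is CM. All three fail if $F$ has a holomorphic extension to $\operatorname{Re}y>0$ with a zero.*

**Proof.** (i) If all densities are positive, an estimator that is admissible under squared error loss is an a.e. limit of Bayes estimators $\alpha_n$ for finitely supported priors (Brown [5], quoted as Theorem 2.1 in [13]). As $F>0$, these priors eventually charge $0$. Then $1/\alpha_n-1$ is the Laplace transform of a measure on $\Theta$, and Lemma 2 applies.

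(ii) If $1/F$ is CM, then $1/F-1=\hat\mu$ with $\mu$ on $(0,\infty)$, because $F(\infty)=1$. This is (1) with $\nu(d\theta)=\hat f(\theta)\mu(d\theta)$. Lemma 1 and (i) give the other implications. A CM function is holomorphic on $\operatorname{Re}y>0$, so the identity $F\cdot(1/F)=1$ persists there and excludes zeros. ∎

## 3 Exponential families

Let $(\theta_-,\theta_+)$ be the interior of the natural parameter space of (2), and assume without loss of generality that it contains $0$. Each $\theta_0$ in this interval can be tested against all larger parameter values. The P-value is the distribution function $F_{\theta_0}$ of $p_{\theta_0}$.

**Theorem 1** *The P-value is admissible for every $\theta_0\in(\theta_-,\theta_+)$ if and only if, after a translation, $\mathcal Y=(0,\infty)$ and $f$ is CM. In that case it is a posterior probability for every $\theta_0$.*

**Proof.** Suppose that $f=\hat\rho$ on $(0,\infty)$. As $\hat f(\theta_0)<\infty$, the measure $\rho$ is carried by $(-\theta_0,\infty)$. Hence $p_{\theta_0}$ is CM, so $1/F_{\theta_0}$ is CM and Lemma 3 applies.

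Conversely, suppose that every $F_\theta$ is admissible. By Lemma 3, $1/F_\theta-1$ is the Laplace transform of a nonzero measure on $[0,\theta_+-\theta]$. Such a transform cannot tend to zero at a finite point, so $\mathcal Y$ is unbounded above.

Assume first that $\theta_+<\infty$. Then every $1/F_\theta$ extends to an entire function of exponential type. The $F_\theta$ are meromorphic, and $\hat f(\theta)F_\theta'=e^{-\theta y}F_0'$. If $F_0'$ had a pole $z$, the residue of the right-hand side would be $e^{-\theta z}$ times a nonzero polynomial in $\theta$. But a derivative has zero residues. Hence $1/F_0$ has no zeros and equals $ce^{-\lambda y}$, with $\lambda>0$. This is impossible, because $1/F_0>1$.

Thus $\theta_+=\infty$. For $y\in\mathcal Y$ and $\theta\to\infty$,
$$\theta e^{\theta y}\hat f(\theta)\Big(\frac1{F_\theta(y)}-1\Big)=\frac{\theta}{F_\theta(y)}\int_0^\infty e^{-\theta u}f(y+u)\,du\;\to\; f(y).$$
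The left-hand side is the Laplace transform of a measure on $\mathbb R$, so $f=\hat\rho$ on $\mathcal Y$ by Lemma 2. Integrability at $+\infty$ confines $\rho$ to $(0,\infty)$. Then $f$ is decreasing, and $\mathcal Y$ must be bounded below. ∎

For example, replace the alternative of Problem 1 by $\theta<1$. All null values are equivalent by scaling, so the P-value is then admissible exactly for $v\le2$.

## 4 The mean of a normal distribution

Let $W$ be a Brownian motion in $\mathbb R^d$ with $W(0)=0$, identity covariance and unknown drift $\theta$. Consider $H_0:\theta=0$ against $\theta\ne0$. Fixing the time and observing the distance travelled leads to Problem 2. Here the distance is fixed instead: the path is observed until the time $Y$ at which it leaves the unit ball. Other radii are covered by scaling. For $d=1$ this is the stopping rule of Wald's symmetric sequential test.

The likelihood ratio is $L_\theta=\exp\{\theta\cdot W(Y)-\frac12|\theta|^2Y\}$. Under $H_0$, the exit point is uniform on the sphere and independent of $Y$. Averaging $L_\theta$ over the exit point, or over the direction of $\theta$, gives the same result,
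$$m_d(|\theta|)\,e^{-|\theta|^2Y/2},\tag{3}$$
where $m_d(r)$ is the mean of $e^{ru_1}$ over unit vectors $u$. So $Y$ follows a family (2) with parameter $\frac12|\theta|^2$, and the P-value of the UMP rotation invariant tests is $F(Y)$.

By (3), a prior for $|\theta|$ satisfying (1) yields a rotation invariant prior satisfying (1) for the full data. A procedure that dominates $F$ in the model for $Y$ also does so in the full model. Hence Lemma 3(ii) decides the question for the full data.

**Theorem 2** *For $d=3$, the P-value is admissible and equals the posterior probability of $H_0$ under the prior with mass $1$ at the origin and mass*
$$\nu_k=\bar p(k)\,\frac{\pi\sqrt k}{\sinh(\pi\sqrt k)}$$
*spread uniformly over each sphere $|\theta|=\pi\sqrt k$, $k\ge1$. Here $\bar p(k)=2,4,8,14,24,\dots$ is the number of overpartitions of $k$. For every other $d$, the P-value is inadmissible and is not a posterior probability.*

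The null distribution is classical, see Ciesielski–Taylor [7] and Biane–Pitman–Yor [4]. If $j_1<j_2<\dots$ are the positive zeros of the Bessel function $J_b$, with $b=\frac12d-1$, then
$$1-F(y)=\sum_{k\ge1}c_ke^{-\lambda_ky},\qquad \lambda_k=\tfrac12j_k^2,\qquad c_k=\frac{j_k^{\,b-1}}{2^{b-1}\Gamma(b+1)J_{b+1}(j_k)}.\tag{4}$$
In particular $c_1>0>c_2$.

**Proof.** *The case $d=3$.* With $q=e^{-\pi^2y/2}$, formula (4) and Gauss's product identity give
$$F(y)=\sum_{n\in\mathbb Z}(-1)^nq^{n^2}=\prod_{n\ge1}\frac{1-q^n}{1+q^n}.$$
The reciprocal is the generating function $1+\sum_{k\ge1}\bar p(k)q^k$ of overpartitions, see Corteel–Lovejoy [8]. Since $m_3(r)=\sinh(r)/r$, formula (3) shows that the stated prior satisfies (1).

*The case $d\notin\{1,3\}$.* Suppose that $\lambda_2/\lambda_1$ is not an integer. Then, as $y\to\infty$,
$$\frac1F-1=\sum_{n\ge1}(1-F)^n=\sum_{1\le n<\lambda_2/\lambda_1}c_1^ne^{-n\lambda_1y}+(c_2+o(1))e^{-\lambda_2y}.$$
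A measure with transform $(c+o(1))e^{-\lambda y}$ has no mass below $\lambda$ and an atom $c$ at $\lambda$. If $1/F-1$ were CM, the atoms at $\lambda_1,2\lambda_1,\dots$ could be removed one by one. This would leave a positive measure whose transform is eventually negative.

It remains to exclude integer ratios. Watson [17, §15.6] gives
$$\frac{d\log j_k}{db}=2\int_0^\infty K_0(2j_k\sinh t)e^{-2bt}\,dt.$$
Since $K_0$ decreases, $\lambda_2/\lambda_1$ decreases in $d$. Table 1, with zeros from [1], therefore covers all cases: the ratio lies in $(2,3)$ for $5\le d\le11$ and in $(1,2)$ for $d\ge12$.

| $d$ | 2 | 4 | 5 | 11 | 12 |
|---|---|---|---|---|---|
| $j_1$ | 2.4048 | 3.8317 | 4.4934 | 8.1826 | 8.7715 |
| $j_2$ | 5.5201 | 7.0156 | 7.7253 | 11.7049 | 12.3386 |
| $\lambda_2/\lambda_1$ | 5.27 | 3.35 | 2.96 | 2.05 | 1.98 |

Table 1

*The case $d=1$.* Now $\lambda_2/\lambda_1=9$, and $F(y)=1-\psi(e^{-\pi^2y/8})$ with
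$$\psi(q)=\frac4\pi\Big(q-\frac{q^9}3+\frac{q^{25}}5-\cdots\Big).$$
By the next lemma, $F$ has a zero with $\operatorname{Re}y>0$, and Lemma 3 applies. ∎

**Lemma 4** *The function $\psi$ takes the value $1$ in the open unit disc.*

The root found below has modulus above $0.9997$, where the series converges slowly. It is first transformed by Gauss sums, a device familiar from the Talbot effect (Berry–Klein [3]).

**Proof.** Odd squares are $1$ modulo $8$, so $\psi(e^{i\pi/4}q)=e^{i\pi/4}\psi(q)$. It suffices to attain the value $e^{-i\pi/4}$. For $\operatorname{Re}\xi>0$ put
$$C(\xi)=\operatorname{erfc}\sqrt\xi=\frac1{\sqrt\pi}\int_0^\infty\frac{e^{-\xi-t}}{\sqrt{\xi+t}}\,dt.$$
Then
$$C'(\xi)=-\frac{e^{-\xi}}{\sqrt{\pi\xi}},\qquad |C(\xi)|\le\frac{e^{-\operatorname{Re}\xi}}{\sqrt{\pi|\xi|}}.\tag{5}$$

Let $\omega=e^{2\pi i/11}$ and $\sigma(x)=\operatorname{sgn}\cos2\pi x$. For $w>0$ and a standard normal $Z$, define $u(x)=\mathbb E\,\sigma(x+\pi^{-1}\sqrt{w/2}\,Z)$. The sum $\sum_{j=-5}^5\omega^{j^2}u(j/11)$ will be computed in two ways. First,
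$$u(x)=\frac4\pi\sum_{n=1,3,5,\dots}\frac{(-1)^{(n-1)/2}}n e^{-n^2w}\cos2\pi nx,\qquad \sum_{j=-5}^5\omega^{j^2\pm nj}=i\sqrt{11}\,\omega^{-3n^2}.$$
So the sum equals $i\sqrt{11}\,\psi(\omega^{-3}e^{-w})$.

Secondly, every jump point $z$ of $\sigma$ contributes $\pm C(\pi^2(z-x)^2/w)$ to $u(x)-\sigma(x)$, with the sign of the jump as seen when moving away from $x$. By periodicity one may take $z=\pm\frac14$ and let $j$ run through $\mathbb Z$. The two values of $z$ contribute equally. With $\xi=\pi^2/(44^2w)$, this gives
$$i\sqrt{11}\,\psi(\omega^{-3}e^{-w})=2(1+2\omega+2\omega^4)-i\sqrt{11}+2\sum_{j\in\mathbb Z}\operatorname{sgn}(4j-11)\,\omega^{j^2}C\big((4j-11)^2\xi\big).$$
By (5) and analytic continuation, this holds for all $\operatorname{Re}\xi>0$.

Notice that $|4j-11|$ runs once through the odd positive integers. Separate the terms $j=3$ and $j=2$ and divide by $2\omega^9$. The equation $\psi=e^{-i\pi/4}$ becomes $H(\xi)+r(\xi)=\kappa$, where
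$$H(\xi)=C(\xi)+e^{i\pi/11}C(9\xi),\qquad |r(\xi)|\le\sum_{n=5,7,\dots}|C(n^2\xi)|,$$
$$\kappa=\omega^2\Big(\tfrac12\sqrt{11}\,(e^{i\pi/4}+i)-1-2\omega-2\omega^4\Big).$$
Take $\xi_0=0.18+2.32i$. To four decimals,
$$\kappa=-0.2998-0.0832i,\quad C(\xi_0)=-0.2794-0.0671i,\quad C(9\xi_0)=-0.0225-0.0092i.$$
Hence $|H(\xi_0)-\kappa|<0.002$. Moreover,
$$|H'(\xi_0)|=\big|e^{-\xi_0}+3e^{i\pi/11-9\xi_0}\big|\big/\sqrt{\pi|\xi_0|}>0.5.$$

On the disc $|\xi-\xi_0|\le0.03$ one has $\operatorname{Re}\xi\ge0.15$, $|2\xi|^{-1}<0.22$ and $\sqrt{\pi|\xi|}>2.68$. There (5) gives $|r|<0.002$ and
$$|H''|\le(1.22\,e^{-0.15}+3\cdot9.22\,e^{-1.35})/2.68<3.1.$$
On the boundary circle, $H+r-\kappa$ thus differs from $H'(\xi_0)(\xi-\xi_0)$ by less than $0.002+0.002+0.0014$. This linear function has modulus above $0.015$ there. Rouché's theorem gives a root. ∎

**Remark** The formula $\bar p(k)\sim e^{\pi\sqrt k}/(8k)$ of Hardy–Ramanujan [9] gives $\nu_k\sim\pi/(4\sqrt k)$. A ball of large radius $r$ therefore has prior mass asymptotic to $r/2$. Although the prior sits on a sequence of spheres, on a large scale it is uniform in $|\theta|$.

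## 5 $\chi^2$-Problems

A fourth problem is now added to those of Section 1. It has the same null distribution, monotone likelihood ratio, and the same P-value. Its densities are positive on $(0,\infty)$.

- **Problem 4**: $p_\theta(x)\propto x^{v/2-1}\exp\{-\frac12(x+\theta/x)\}$, with $H_0:\theta=0$ against $\theta>0$.

These are generalized inverse Gaussian densities, see Jørgensen [11]. Throughout this section $v>0$ may be real, and
$$a=\tfrac12v,\qquad s=\tfrac12x,\qquad y=1/s,\qquad Q(s)=\frac1{\Gamma(a)}\int_s^\infty u^{a-1}e^{-u}du,\qquad \Pi=1-Q.$$
The P-value is $F(y)=Q(1/y)$.

**Problem 4** In terms of $y$, this is a family (2) with parameter $\theta/4$. For $v=1$ it arises if a Brownian motion with drift $\mu\ge0$ is observed until the time $T$ at which it reaches a level $b>0$. Then $x=z^2$, where $z=b/\sqrt T$ is the usual test statistic, and $\theta=b^2\mu^2$. The P-value is $2(1-\Phi(z))$.

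By Lemma 3, the complex zeros of $Q$ are relevant. They will turn out to be the only obstruction. Write $a-1=2N+\delta$, with $N\ge0$ an integer and $-1<\delta\le1$. For integer $a$, the function $e^sQ(s)$ is a partial sum of the exponential series, whose zeros are well known. The next two lemmas treat all $a$.

**Lemma 5** *There are points $z_1,\dots,z_N$ in the open upper half-plane and a probability measure $\rho$ on $(0,\infty)$ such that, on $\mathbb C\setminus(-\infty,0]$,*
$$V(s):=\Gamma(a)e^sQ(s)=\prod_{j=1}^N(s-z_j)(s-\bar z_j)\,\exp\Big\{\delta\int\log(s+r)\,\rho(dr)\Big\}.$$

**Proof.** The standard expansion of the incomplete gamma function gives $V(s)\sim s^{a-1}$ at infinity, uniformly in $|\arg s|\le\pi$. On the upper side of the cut,
$$V(-r+i0)=\Gamma(a)e^{-r}\big(1+e^{i\pi\delta}J(r)\big),\qquad J(r)=\frac1{\Gamma(a)}\int_0^ru^{a-1}e^udu.$$
If $a$ is an integer, $V$ is a monic polynomial. It has no real zero if $\delta=0$, and exactly one, simple and negative, if $\delta=1$. A point mass $\rho$ then suffices.

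Otherwise, the argument of $V(-r+i0)$ moves monotonically from $0$ to $\pi\delta$. Define $\rho$ by equating this argument to $\pi\delta\rho((0,r])$. The density of $\rho$ is proportional to $J'/|1+e^{i\pi\delta}J|^2$. It is continuous, $O(r^{a-1})$ at zero, and exponentially small at infinity.

Hence the exponential factor $B(s)$ in the statement extends continuously and without zeros to each side of the cut, including $0$. Also $|B(s)|\sim|s|^\delta$ at infinity. On the cut, $B$ and $V$ have the same argument. By reflection, $V/B$ is entire, and its growth makes it a real monic polynomial of degree $2N$. It has no real zeros. ∎

**Lemma 6** *There is a number $a^*\in(\frac{11}2,6)$ such that $Q$ has no zero with $\operatorname{Re}s>0$ if and only if $a\le a^*$. If $4<a\le a^*$, one of the $z_j$ has argument at least $4\pi/a$.*

**Proof.** For $a\le2$ there are no zeros, so let $a>2$. Write $\Pi=e^\Lambda$, with
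$$\Lambda(s)=a\log s-s+\log I(s)-\log\Gamma(a),\qquad I(s)=\int_0^1(1-u)^{a-1}e^{su}du.$$
Then $s\Lambda'(s)=1/I(s)$. For $\lambda\ge0$, the function $(1-u)_+^{a-1}e^{-\lambda u}$ is decreasing and convex, and strictly convex on $(0,1)$. Its cosine transform is therefore positive, and its sine transform is nonnegative. Thus $\operatorname{Re}I>0$ and $\operatorname{Im}I\ge0$ on $\frac\pi2\le\arg s\le\pi$, and principal logarithms can be used there.

Along each ray $\arg s=\vartheta$ in this quadrant, $\operatorname{Re}\Lambda$ increases strictly from $-\infty$ to $\infty$, while $\operatorname{Im}\Lambda$ starts at $a\vartheta$ and does not increase. So the ray contains exactly one point $s(\vartheta)$ with $|\Pi|=1$. At that point $\Lambda=i\Omega(\vartheta)$, where $\Omega(\vartheta)\le a\vartheta$ and $\Omega(\pi)=a\pi$. Differentiation gives $(\log s(\vartheta))'=i\Omega'I$. The imaginary part reads $1=\Omega'\operatorname{Re}I$, so $\Omega$ is strictly increasing.

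Put $g(a)=\Omega(\pi/2)$. The zeros of $Q$ with $\frac\pi2\le\arg s<\pi$ are the points where $\Omega=2\pi k$, with $g(a)/2\pi\le k\le N$. By Lemma 5, they exhaust the $z_j$ if and only if $g(a)\le2\pi$. The zero with $k=2$, when present, has argument at least $4\pi/a$.

For $a\le4$ one has $g(a)\le a\pi/2\le2\pi$. It remains to show that $g$ increases strictly on $[4,\infty)$ and crosses $2\pi$ between $\frac{11}2$ and $6$.

Let $a\ge4$ and $s(\pi/2)=i\tau$. For $0\le t\le(a+1)/2$, the bounds $\cos u\ge1-u^2/2$ and $\sin u\le u$ give
$$a\operatorname{Re}I(it)\ge1-\frac{t^2}{(a+1)(a+2)}\ge\frac34,\qquad a\operatorname{Im}I(it)\le\frac12.\tag{6}$$
Also $|I(it)|\le1/a$ and $|\partial_aI(it)|\le1/a^2$. At $t=(a+1)/2$ it follows that $|\Pi(it)|\ge\frac34\,t^a/\Gamma(a+1)$. This bound exceeds $1$ at $a=4$, and its logarithmic derivative in $a$ exceeds $a/(a+1)-\log2>0$. Hence $\tau<(a+1)/2$.

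In the other direction, $|\Pi(i\tau)|=1$ implies $\tau^a\ge\Gamma(a+1)\ge(a/e)^a$. Therefore $\log\tau-\Gamma'(a)/\Gamma(a)\ge-1$.

Now differentiate $\Lambda(i\tau)=ig(a)$ with respect to $a$, multiply by $aI$, and take imaginary parts. The term containing $d\tau/da$ is real and drops out, which leaves
$$ag'\operatorname{Re}I=\frac\pi2a\operatorname{Re}I+\Big(\log\tau-\frac{\Gamma'(a)}{\Gamma(a)}\Big)a\operatorname{Im}I+a\operatorname{Im}\partial_aI\ \ge\ \frac{3\pi}8-\frac12-\frac14>0.$$

For $a=\frac{11}2$, the series $aI(s)=\sum_{k\ge0}s^k/((a+1)\cdots(a+k))$ gives, to the decimals shown,
$$aI(2.8i)=0.8538+0.3817i,\qquad \Lambda(2.8i)=-0.067+6.260i.$$
So $\tau>2.8$ and $g(\frac{11}2)<6.27<2\pi$. For $a=6$, (6) gives $|\Pi(i\pi)|\ge(1-\pi^2/56)\pi^6/720>1$. So $\tau<\pi$ and $g(6)\ge3\pi-\tau>2\pi$. ∎

**Theorem 3** *There is a number $v^*\in(11,12)$ such that, in Problem 4, the P-value is an admissible posterior probability for $v\le v^*$ and is inadmissible for $v>v^*$.*

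**Proof.** Take $v^*=2a^*$. For $a>a^*$, Lemmas 3 and 6 give inadmissibility. For $a\le a^*$, it suffices to show that
$$\frac{F'(y)}{F(y)}=\frac{D(y)}{y^2\prod_{j=1}^Nq_j(y)}$$
is CM. Here, by Lemma 5,
$$q_j(y)=(1-z_jy)(1-\bar z_jy),\qquad D(y)=\exp\Big\{-\delta\int\log(1+ry)\,\rho(dr)\Big\}.$$
Write $q_j(y)=|z_j|^2((y+\lambda)^2+\tau^2)$, where $\lambda\ge0$ by Lemma 6 and $\tau>0$. Three kinds of factors are CM.

(a) The function $1/(yq_j)$ is CM. It is a positive multiple of the Laplace transform of $\int_0^te^{-\lambda u}\sin\tau u\,du\ge0$.

(b) The function $y^{-\gamma}/q_j$ is CM if $0<\gamma<1$ and $\pi-\arg z_j\le\pi\gamma/4$. Indeed, its negative logarithmic derivative is the transform of $\gamma+2e^{-\lambda t}\cos\tau t$. Now $\tau/\lambda\le\tan(\pi\gamma/4)\le\gamma$. Hence $2e^{-\lambda t}\le2e^{-\pi/(2\gamma)}\le\gamma$ wherever the cosine is negative.

(c) The function $D$ is CM if $\delta\ge0$, and $y^\delta D$ is CM if $\delta<0$. The negative logarithmic derivatives are mixtures of the CM functions $(y+1/r)^{-1}$ and $y^{-1}-(y+1/r)^{-1}$, respectively.

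It remains to distribute $y^{-2}$ over these factors. Any negative power of $y$ left over is itself CM. If $a\le4$, then $N\le1$, and (a) and (c) suffice. If $5\le a\le a^*$, then $N=2$ and $\delta\ge0$, so they suffice again. If $4<a<5$, then $N=2$ and $y^{-2}=y^{-1}\,y^{-(a-4)}\,y^{\delta}$. By Lemma 6, one of the two zeros satisfies (b) with $\gamma=a-4$, and (a) applies to the other. ∎

In particular, $2(1-\Phi(z))$ is the posterior probability of zero drift under first passage sampling. This holds for every sample size, with a rescaled prior, since $n$ independent runs to level $b$ amount to one run to level $nb$.

**Problem 3** In [13] the case $v=2$ is expected to be representative. As far as admissibility is concerned, this is correct for small $v$ and false for large $v$.

**Theorem 4** *In Problem 3, the P-value is an admissible posterior probability for $v\le v^*$, and is inadmissible for $v\ge98$.*

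**Proof.** Put $m=a-1$ and $t=\theta/2$. The likelihood ratios are positive multiples of $M_t(y)=(1-ty)^m\mathbb 1\{ty<1\}$. For $\lambda>0$, the substitution $u=1/t$ gives
$$\int_0^\infty M_t(y)\,t^{-a-1}e^{-\lambda/t}\,dt=\Gamma(a)\lambda^{-a}e^{-\lambda y},$$
a known convolution property of the generalized inverse Gaussian laws [11]. So every alternative of Problem 4 is a mixture of alternatives of Problem 3, and Theorem 3 yields (1). The mixing measure is locally finite because the left-hand side of (1) is bounded for bounded $x$.

Now let $a\ge49$. For a constant $c$, define $\mathcal Tg=g''+2cg'+\frac m{m-1}c^2g$. Then
$$\mathcal TM_t=\frac m{m-1}(1-ty)_+^{m-2}\big((m-1)t-c(1-ty)\big)^2\ge0.$$

Let $G=1/F-1$, and suppose that $\mathcal TG<0$ at some point. Take a smooth $\varphi\ge0$, not identically zero, supported in a small neighbourhood of that point. Put
$$\eta=\varphi''-2c\varphi'+\tfrac m{m-1}c^2\varphi,\qquad \beta_\epsilon=\sqrt{F^2-\epsilon\eta/F'}.$$
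For small $\epsilon>0$ this is a procedure. Its risk at an alternative differs from that of $F$ by a positive multiple of $-\epsilon\int\varphi\,\mathcal TM_t\,dy\le0$. The derivative of its null risk at $\epsilon=0$ is $\int\eta G\,dy=\int\varphi\,\mathcal TG\,dy<0$. So $\beta_\epsilon$ dominates the P-value for small $\epsilon$.

To find such a point, put $h=\sqrt a\ge7$ and $s=h^2-2h$, and choose $c=-\frac{m-1}m(\log G)'$ at $y=1/s$. With $r=s\Pi'(s)/\Pi(s)$ and $k=s\Pi'(s)/Q(s)$, differentiation gives
$$\frac{\mathcal TG}G=(\log G)''+\frac{((\log G)')^2}m=s^2(r+k)\Delta,\qquad \Delta=2h+1-\Big(1-\frac1m\Big)r+\Big(1+\frac1m\Big)k.$$

Let $I_j=\int_0^1u^j(1-u)^{a-1}e^{su}du$, so that $r=1/I_0$. Integration by parts gives
$$1=2hI_0+sI_1,\qquad I_0=(2h+1)I_1+sI_2,\qquad 2I_1=(2h+2)I_2+sI_3.$$
Hence $I_0/I_1\le2h+1+s/(h+1)\le3h-\frac{13}8$, and
$$r\ge2h+\frac{h^2-2h}{3h-13/8}\ge\frac73h-0.53.$$
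Stirling's lower bound gives $s\Pi'(s)\le he^{-2}/\sqrt{2\pi}<0.054h$. As $r\ge2h$, it follows that $\Pi(s)<0.027$ and $k<0.0555h$. With $m\ge48$, these bounds give $\Delta<1.52-0.227h<0$. ∎

**Recapitulation** The agreement between the P-value and a posterior probability found in [13] does not require a degenerate model. In a one-parameter exponential family it holds at every null value precisely for shifted mixtures of exponential distributions. For a normal mean, sampled until exit from a ball, it holds in dimension three only. For the $\chi^2$ P-value against generalized inverse Gaussian alternatives it holds up to eleven degrees of freedom and fails from twelve on. In these last two problems the P-value is inadmissible whenever the agreement fails. For Problem 3 itself, the range $v^*<v<98$ remains undecided.
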